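\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\soft}{soft}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Estimating the Factor Component in\\ Machine Learning Panel Regressions}
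\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately the contribution of common factors can be estimated in a factor-augmented sparse-group MIDAS panel regression. With $K$ predictors, $L$ dictionary functions, and $s$ nonzero coefficients in $m\le K^a$ groups, $a<1/2$, the minimax squared error in a Gaussian approximate factor model has order
\[
\frac{L+m^2\log(eK/m)+s\sqrt{m\log(1+mL^2/s^2)}}{NT}+\frac mK .
\]
A multiscale thresholding estimator attains this rate. The factor-augmented sparse-group LASSO, tuned for prediction, can miss it by a factor of order $m$. Under the bipartite planted clique conjecture, there are regimes where every polynomial-time estimator misses it by a power of $m$.
\end{abstract}

\section{Introduction}
A factor-augmented nowcast is the sum of two parts, one attributed to a few observed predictors and one attributed to common shocks. The split matters whenever the regression is used to say what drives the outcome. An accurate nowcast does not guarantee an accurate split. The predictors load on the same factors, so small errors in their coefficients add up and are absorbed by the factor coefficients.

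This paper finds the optimal rate for the factor component in the mixed-frequency panel model of \citet{bbgs}. Those authors bound the errors of the sparse-group LASSO (sg-LASSO) for the total fit and for the sparse coefficients, building on \citet{bgs} and \citet{bs}; see \citet{czz} for minimax theory under double sparsity and \citet{fly} for tests of whether either part is needed. None of these papers determines how well the factor component itself can be estimated. Our starting point is that MIDAS aggregation gives the loadings a Kronecker structure. The question then becomes one of estimating the weighted column sums of a matrix that is sparse both by rows and by entries.

Scalar linear functionals of sparse vectors are studied in \citet{cct}, \citet{cctv}, and \citet{xh25} for sequence models, and in \citet{cg} and \citet{xh26} for regressions. The nearest result to ours is due to \citet{cd}, who estimate the sum of the rows of a row-sparse matrix observed in white noise. We show that sparsity within rows produces a new term of order $s\sqrt m$, and we determine its logarithmic factor. The resulting rate can be polynomially faster than both their rate and the rate obtained by plugging in the sg-LASSO. We also allow for correlated designs and estimated factors.

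\paragraph*{Notation}
Put $[K]=\{1,\dots,K\}$ and $n=NT$. We write $|v|_q$ for the $\ell_q$ norm, $|v|_0$ for the number of nonzero entries, and $\|v\|_n=|v|_2/\sqrt n$. A vector $v\in\R^{KL}$ consists of groups $v_k=(v_{k,l})_{l\in[L]}$, and $\|v\|_{2,1}=\sum_k|v_k|_2$. For a matrix $W$, $\|W\|_\op$ and $\sigma_{\min}(W)$ are the maximum and minimum of $|Wv|_2$ over unit vectors, $P_W$ projects on its column space, and $M_W=I-P_W$. Soft thresholding, $\soft(z,\tau)=\mathrm{sign}(z)(|z|-\tau)_+$, acts entrywise. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C$ may change between lines, and w.p.a.1 means with probability approaching one.

\section{The Factor Component of Panel Regressions}
We study the regression
\[
y_{i,t+1}=x_{i,t}^\top\delta+f_{i,t}^\top\gamma+a_{i,t}+\varepsilon_{i,t+1},\qquad i\in[N],\ t\in[T],
\]
with observed covariates $x_{i,t}$, latent factors $f_{i,t}$, and approximation errors $a_{i,t}$. The target is the factor component $f_{i,t}^\top\gamma$, which does not depend on how the factors are rotated.

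\subsection{MIDAS}
There are $K$ centered high-frequency predictors and a fixed number $K_f$ of high-frequency factors. Predictor $k$ has loadings $b_k\in\R^{K_f}$, which may be zero. Each predictor is aggregated with the same dictionary of $L$ weight functions, giving a block $\bX_k\in\R^{n\times L}$ whose rows are indexed by $(i,t)$. Aggregation is linear, so $\bX_k=\sum_rb_{k,r}\bF_r+\bU_k$, where $\bF_r$ and $\bU_k$ are the aggregated factors and idiosyncratic components. Placing the blocks side by side gives
\begin{equation}\label{eq:model}
\by=\bX\delta+\bF\gamma+\bA+\bE,\qquad \bX=\bF B^\top+\bU,\qquad B=B_0\otimes I_L,
\end{equation}
where $B_0=(b_1,\dots,b_K)^\top$ and $\bF$ has $R=LK_f$ columns. The dictionary size $L$ may grow. Throughout, $1\le m\le s\le mL$, $2m\le K$, and $\delta$ belongs to
\[
\mathcal D_{s,m}=\{d\in\R^{KL}:\ |d|_0\le s,\ \ d_k\ne0\text{ for at most $m$ groups}\}.
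\]
Since $\bX\delta+\bF\gamma=\bU\delta+\bF(\gamma+B^\top\delta)$, regressing on the factors reveals $\gamma+B^\top\delta$. To recover $\gamma$, we must subtract the $R$ sums $(B^\top\delta)_{r,l}=\sum_kb_{k,r}\delta_{k,l}$. The cost of doing so is described by
\[
\omega=\frac{L\sqrt m}{s},\qquad \Psi=s\sqrt{m\log(1+\omega^2)},\qquad \psi_{s,m}=L+m^2\log(eK/m)+\Psi .
\]

\subsection{Multiscale Estimator}
We estimate the loadings by PCA on an unfolding of the data, as in \citet{bgp}. Let $\mathcal X\in\R^{nL\times K}$ have columns $\mathrm{vec}(\bX_k)$, and let the columns of $\hat B_0/\sqrt K$ be its leading $K_f$ right singular vectors. Write $\hat b_{k,r}$ for the entries of $\hat B_0$, and put
\[
\hat B=\hat B_0\otimes I_L,\qquad \hat\bF=\bX\hat B/K,\qquad \hat\bU=\bX-\hat\bF\hat B^\top .
\]
For $I\subset[K]$, let $\hat\bU_I$ collect the blocks $\hat\bU_k$ with $k\in I$, and let $\bZ_I=(\hat\bU_I,\hat\bF)$. With $\sigma$ as in Assumption~\ref{as:err} below, define the sample quantities
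\[
\kappa=\min_{|I|\le2m}\frac{\sigma_{\min}(\bZ_I)}{\sqrt n},\qquad \bar b=1\vee\max_{k,r}|\hat b_{k,r}|,\qquad \nu=\frac{\sigma\bar b}{\kappa\sqrt n}.
\]

The main ingredient is a rule $\Gamma$ for summing the entries of a noisy sparse vector $z$. Put $\rho=2+\log(1+(\omega\wedge m)^2)$ and $h=50\sqrt{m\rho}$. For $j=0,1,2,\dots$, let
\[
V_j(z)=\sum_k\soft(z_k,2^j-1),\qquad \mathcal J_j(z)=\left[V_j(z)-2^{-j}h,\ V_j(z)+2^{-j}h\right].
\]
Take any $j$ with $2^j-1\ge|z|_\infty$. Starting from zero, project successively on the intervals $\mathcal J_j(z),\mathcal J_{j-1}(z),\dots,\mathcal J_0(z)$. The final point is $\Gamma(z)$, and it does not depend on the starting index.

If $\kappa=0$, set $\hat\gamma=0$. Otherwise, proceed in three steps.
\begin{enumerate}
\item For $|I|\le2m$, let $(d^I,\beta^I)$ be the least-squares coefficients of $\by$ on $(\hat\bU_I,\hat\bF)$.
\item Put $\hat\gamma^I_{r,l}=\beta^I_{r,l}-\nu\,\Gamma\big((\hat b_{k,r}d^I_{k,l}/\nu)_{k\in I}\big)$ for $r\in[K_f]$ and $l\in[L]$.
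\item Put $\hat\gamma=\hat\gamma^{\hat I}$, where $\hat I\in\argmin_{|I|=m}\max_{|I'|=m}|\hat\gamma^{I\cup I'}-\hat\gamma^I|_2$.
\end{enumerate}
The rule $\Gamma$ is a variant of the method of \citet{lepski}, which \citet{cctv} apply to a single sparse sum. Step 3 borrows the pairwise comparison idea of \citet{gl}.

\begin{assumption}\label{as:err}
Given $(\bX,\bF,\bA)$, the vector $\bE$ is centered Gaussian with covariance at most $\sigma^2I_n$.
\end{assumption}
Assumption~\ref{as:err} permits correlation across units and over time. Like the tuning in \citet{bbgs}, the estimator uses $s$, $m$, and $\sigma$. Our first result is a finite-sample oracle inequality.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:err} hold and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $\gamma'\in\R^R$,
\[
\kappa^2|\hat\gamma-\gamma'|_2^2\le C\bar b^2\left(\sigma^2\,\frac{\psi_{s,m}+m\log(1/\epsilon)}{n}+m\|\bF\gamma+\bA-\hat\bF\gamma'\|_n^2\right),
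\]
where $C$ depends only on $K_f$.
\end{theorem}
All proofs are in the Appendix. To turn Theorem~\ref{thm:oracle} into a rate, we restrict the factor model and the dimensions.

\begin{assumption}\label{as:factor}
For a constant $C_0$:
\begin{itemize}
\item[(i)] $B_0$ is nonrandom, $\max_{k,r}|b_{k,r}|\le C_0$, and $\sigma_{\min}^2(B_0)\ge K/C_0$;
\item[(ii)] the eigenvalues of $\bF^\top\bF/n$ lie in $[1/C_0,C_0]$ with probability at least $1-1/n$;
\item[(iii)] $\mathrm{vec}(\bU)$ is centered Gaussian, independent of $\bF$, with covariance eigenvalues in $[1/C_0,C_0]$;
\item[(iv)] $|\gamma|_2\le C_0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:dim}
As $n\to\infty$, we have $m/K\to0$ and $(mL+m^2\log K)/n\to0$.
\end{assumption}
Assumption~\ref{as:factor} does not restrict the dependence among the factors, so interactive effects $f_{i,t}=\Lambda_ig_t$ are covered. The idiosyncratic components may be correlated across units, periods, and predictors. Assumption~\ref{as:dim} allows $KL$ to be much larger than $n$.

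\begin{corollary}\label{cor:rate}
Uniformly over distributions satisfying Assumptions~\ref{as:err} and~\ref{as:factor}, and under Assumption~\ref{as:dim},
\[
\|\hat\bF\hat\gamma-\bF\gamma\|_n^2=O_P\left(\frac{\psi_{s,m}}{n}+\frac mK+m\|\bA\|_n^2\right).
\]
\end{corollary}

\subsection{Lower Bounds}
The rate cannot be improved, even with one high-frequency factor. Let $\mathcal P$ be the class of distributions satisfying Equation~\eqref{eq:model} and Assumptions~\ref{as:err} and~\ref{as:factor} with $\delta\in\mathcal D_{s,m}$, $K_f=1$, $\bA=0$, $\sigma=1$, and $C_0=4$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:dim} hold, and let $m\le K^a$ for a fixed $a<1/2$. There is $c>0$, depending only on $a$, such that for all large $n$,
\[
\inf_{\hg}\sup_{P\in\mathcal P}P\left(\|\hg-\bF\gamma\|_n^2\ge c\left(\frac{\psi_{s,m}}{n}+\frac mK\right)\right)\ge\frac1{25},
\]
where the infimum is over all estimators based on $(\by,\bX)$.
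\end{theorem}

We next turn to the estimator of \citet{bbgs}. Let the columns of $\check\bF/\sqrt n$ be the leading $R$ left singular vectors of $\bX$, and let
\[
(\check\delta,\check\gamma)\in\argmin_{d,g}\|\by-\bX d-\check\bF g\|_n^2+2\lambda_1|d|_1+2\lambda_2\|d\|_{2,1},\qquad \lambda_1=\frac{r_n}{\sqrt s},\quad\lambda_2=\frac{r_n}{\sqrt m}.
\]
For $\sigma\geq1$, their prescribed tuning satisfies
\begin{equation}\label{eq:tuning}
nr_n^2\ge32\left\{m\log(eK/m)+s\log(5emL/s)\right\}.
\end{equation}
In the next two results, $\bar s=s/m$ is an integer.

\begin{theorem}\label{thm:sgl}
Let Assumption~\ref{as:dim} and Equation~\eqref{eq:tuning} hold, with $r_n\to0$ and $L=o(nmr_n^2)$. For all large $n$, there is $P\in\mathcal P$ with $\gamma=0$ such that
\[
P\left(\|\check\bF\check\gamma-\bF\gamma\|_n^2\ge mr_n^2/16\right)\ge0.6 .
\]
\end{theorem}

Step 3 of our estimator searches over sets of groups, and the last result suggests that this expense is unavoidable. In the bipartite planted clique problem, one observes a $K\times L$ matrix of independent fair bits and tests whether a uniformly chosen $m\times\bar s$ submatrix has been overwritten with ones. We count real arithmetic, elementary functions, and Gaussian or uniform draws as single operations.

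\begin{theorem}\label{thm:comp}
Let Assumption~\ref{as:dim} hold, with $s\to\infty$ and $ms\le n$. Suppose that an estimator $\hg$ satisfies
\begin{equation}\label{eq:toogood}
\sup_{P\in\mathcal P}P\left(\|\hg-\bF\gamma\|_n^2\ge\frac{ms}{1200\,n\log s}\right)\to0 .
\end{equation}
Then the bipartite planted clique problem has a randomized test with vanishing error probabilities that uses one evaluation of $\hg$ and a number of further operations polynomial in $nKL$.
\end{theorem}
It is conjectured that no polynomial-time test exists when $m=o(\sqrt K)$, $\bar s=o(\sqrt L)$, and $K$ and $L$ are polynomially related; see \citet{bb}, Conjecture 2.3. Under that conjecture, no polynomial-time estimator satisfies Equation~\eqref{eq:toogood} in this range when $n$ is polynomial in $K$.

\begin{remark}
Consider the sequence model with unit noise and $m\le K^a$. For $L=1$, $\psi_{s,m}$ reduces to the rate $m^2\log K$ of \citet{cct}. For $s\ge L\sqrt m$, it reduces to the rate $m^2\log K+mL$ of \citet{cd}. Hence, sparsity within groups can help only when $s/m$ is below $L/\sqrt m$. In the least favorable configuration for $\Psi$, about $\sqrt m$ predictors share each active dictionary function.
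\end{remark}

\begin{remark}
Take $s=m^2$, $K=L\asymp m^{9/4}$, and $n\asymp m^{7/2}$. The minimax rate is $m^{-1}\sqrt{\log m}$. The sg-LASSO has worst-case error of order at least $m^{-1/2}\log m$, and group sparsity alone gives $mL/n\asymp m^{-1/4}$. Under the conjecture, no polynomial-time estimator has error $o_P(m^{-1/2}/\log m)$ uniformly over $\mathcal P$. If instead $s=mL$, $L\ge m\log K$, and $KL\ge n$, the sg-LASSO loses a factor of order $m$. When also $n=o(m^2L)$, its error diverges while ours tends to zero.
\end{remark}

\begin{remark}
These gains require a growing dictionary. For fixed $L$, the minimax rate is $m\{m\log(eK/m)/n+1/K\}$, which is $m$ times the prediction bound of \citet{bbgs} with its factor estimation term included. The term $m/K$ does not decrease with $N$ or $T$. It arises because two models in $\mathcal P$ can give the data the same distribution and still disagree about the factor component.
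\end{remark}

\newpage
\appendix
\begin{center}
\Large\bfseries APPENDIX
\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Proofs}
We use three standard Gaussian facts; see \citet{vershynin} for the first and third, and \citet{pisier}, Theorem 2.2, for the second. Let $g$ be a standard Gaussian vector and let $\phi$ be $\ell$-Lipschitz.
\begin{itemize}
\item[(G1)] $\mathrm{Var}\,\phi(g)\le\ell^2$ and $\Pr(\phi(g)-\E\phi(g)>u)\le e^{-u^2/(2\ell^2)}$ for $u>0$.
\item[(G2)] $\|\phi(g)-\E\phi(g)\|_{L^\rho}\le\frac\pi2\sqrt\rho\,\big\||\nabla\phi(g)|_2\big\|_{L^\rho}$ for $\rho\ge2$.
\item[(G3)] If $W$ is $n_1\times n_2$ and $\mathrm{vec}(W)$ is centered Gaussian with covariance at most $I$, then $\|W\|_\op\le C(\sqrt{n_1}+\sqrt{n_2}+u)$ with probability at least $1-2e^{-u^2/2}$, by the usual net argument. If the covariance equals $I$ and $n_1\ge n_2$, then with the same probability all singular values are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$.
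\end{itemize}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Define $D(\xi)=\sup_{j\ge0}\left(|V_j(\xi)|-2^{-j-1}h\right)_+$. Each $V_j$, and hence $D$, is $1$-Lipschitz in the $\ell_1$ norm.

\begin{lemma}\label{lem:det}
If $z=v+\xi+e$ and $|v|_0=q$, then
\[
\Big|\Gamma(z)-\sum_kv_k\Big|\le\min\{2h,8\sqrt{hq}\}+D(\xi)+|e|_1 .
\]
\end{lemma}
\begin{proof}
Put $\theta=\sum_kv_k$. The quantity $|\soft(v_k+\xi_k,\tau)-v_k-\soft(\xi_k,\tau)|$ is at most $2\tau$, and it vanishes if $v_k=0$. Therefore,
\[
|V_j(z)-\theta|\le|V_j(\xi)|+2q(2^j-1)+|e|_1 .
\]
Call $j$ admissible if $4q2^j(2^j-1)\le h$. The admissible indices form an initial segment containing $0$. For each of them, $2q(2^j-1)\le2^{-j-1}h$, so
\[
\mathrm{dist}(\theta,\mathcal J_j(z))\le D(\xi)+|e|_1 .
\]
Fix an admissible $j$ and start the recursion at an index at least $j$. After the projection on $\mathcal J_j(z)$, the distance to $\theta$ is at most $2^{1-j}h+D(\xi)+|e|_1$. The projection $\Pi$ on an interval $\mathcal J$ satisfies $|\Pi(u)-\theta|\le|u-\theta|\vee\mathrm{dist}(\theta,\mathcal J)$, so the later projections preserve this bound.

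If $q=0$, let $j\to\infty$. Otherwise, the largest admissible $j$ satisfies $h<4q\,4^{j+1}$, which gives $2^{1-j}h\le\min\{2h,8\sqrt{hq}\}$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $\xi$ is centered Gaussian of dimension at most $2m$ with covariance at most $I$, then $\E D(\xi)^2\le h^2e^{-\rho}$.
\end{lemma}
\begin{proof}
Write $\xi=\Sigma^{1/2}g$. The function $g\mapsto V_j(\xi)$ is odd, so it has mean zero. Its squared gradient norm is at most
\[
\#\{k:|\xi_k|\ge2^j-1\}\le4^{-j}\sum_k(1+|\xi_k|)^2\le4^{-j}\big(\sqrt{2m}+|\xi|_2\big)^2 .
\]
By (G2), $\big\||\xi|_2\big\|_{L^\rho}\le\sqrt{2m}+\frac\pi2\sqrt\rho$. Also $\rho\le2+\log(1+m^2)\le3m$. Put $u_j=2^{-j-1}h$. A second use of (G2) gives
\[
\|V_j(\xi)\|_{L^\rho}\le\frac\pi2\left(2\sqrt2+\frac{\pi\sqrt3}2\right)2^{-j}\sqrt{m\rho}\le9\cdot2^{-j}\sqrt{m\rho}\le u_j/e .
\]
Hence $\E(|V_j(\xi)|-u_j)_+^2\le u_j^{2-\rho}\,\E|V_j(\xi)|^\rho\le u_j^2e^{-\rho}$. Summing over $j$ proves the claim.
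\end{proof}

\begin{lemma}\label{lem:arith}
We have $\min\{Lh^2,sh\}+Lh^2e^{-\rho}\le C(L+\Psi)$.
\end{lemma}
\begin{proof}
If $\omega<1$, then $\rho\le3$ and $\Psi\ge s\sqrt m\,\omega\sqrt{\log2}=mL\sqrt{\log2}$, so $Lh^2\le C\Psi$. If $\omega\ge1$, then $\rho\le4\log(1+\omega^2)$, so $sh\le100\Psi$. In this case also $\rho e^{-\rho}\le e^{-\rho/2}\le1/(\omega\wedge m)$, so
\[
Lh^2e^{-\rho}\le C(mL/\omega+L)=C(s\sqrt m+L)\le C(\Psi+L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Condition on $(\bX,\bF,\bA)$. We may assume that $\kappa>0$. Let $\mathcal A$ be a set of exactly $m$ groups containing the active ones, and put $\eta=\bF\gamma+\bA-\hat\bF\gamma'$. For $I=\mathcal A\cup I'$ with $|I'|=m$,
\[
\by=\hat\bU_I\delta_I+\hat\bF(\gamma'+\hat B^\top\delta)+\eta+\bE .
\]
Writing $\bZ_I^+=(\bZ_I^\top\bZ_I)^{-1}\bZ_I^\top$, we obtain
\begin{equation}\label{eq:ols}
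(d^I,\beta^I)=(\delta_I,\gamma'+\hat B^\top\delta)+\bZ_I^+\bE+\bZ_I^+\eta .
\end{equation}
The second term is centered Gaussian with covariance at most $(\nu/\bar b)^2$ times the identity, and it does not depend on $\gamma'$. The third has Euclidean norm at most $\|\eta\|_n/\kappa$. By (G1), with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:beta}
|\beta^I-\gamma'-\hat B^\top\delta|_2\le\nu(\sqrt R+\sqrt{2u})+\|\eta\|_n/\kappa .
\end{equation}

Fix $r$ and let $z^l=(\hat b_{k,r}d^I_{k,l}/\nu)_{k\in I}$. Split $z^l=v^l+\xi^l+e^l$ according to the three terms in Equation~\eqref{eq:ols}. Then
\[
\nu\sum_kv_k^l=(\hat B^\top\delta)_{r,l},\qquad \sum_l|v^l|_0\le s,\qquad \nu^2\sum_l|e^l|_1^2\le\frac{2m\bar b^2\|\eta\|_n^2}{\kappa^2},
\]
and $(\xi^1,\dots,\xi^L)$ is centered Gaussian with covariance at most the identity. The function $(\sum_lD(\xi^l)^2)^{1/2}$ is $\sqrt{2m}$-Lipschitz in the Euclidean norm. By Lemma~\ref{lem:noise} and (G1), it is at most $(Lh^2e^{-\rho})^{1/2}+2\sqrt{mu}$ with probability at least $1-e^{-u}$. On this event, Lemmas~\ref{lem:det} and~\ref{lem:arith} give
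\begin{equation}\label{eq:sum}
\sum_l\left|\nu\Gamma(z^l)-(\hat B^\top\delta)_{r,l}\right|^2\le C\nu^2(L+\Psi+mu)+\frac{Cm\bar b^2\|\eta\|_n^2}{\kappa^2}.
\end{equation}

There are at most $(eK/m)^m$ sets $I'$. Take $u=m\log(eK/m)+\log((K_f+1)/\epsilon)$. With probability at least $1-\epsilon$, Equations~\eqref{eq:beta} and~\eqref{eq:sum} then hold for all $I'$, $r$, and $\gamma'$. Consequently, $\Delta_*=\max_{|I'|=m}|\hat\gamma^{\mathcal A\cup I'}-\gamma'|_2$ obeys the bound claimed for $|\hat\gamma-\gamma'|_2$.

Finally, the criterion in Step 3 is at most $2\Delta_*$ at $\mathcal A$, and hence also at $\hat I$. Therefore,
\[
|\hat\gamma-\gamma'|_2\le|\hat\gamma^{\hat I}-\hat\gamma^{\hat I\cup\mathcal A}|_2+|\hat\gamma^{\hat I\cup\mathcal A}-\gamma'|_2\le3\Delta_* .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
Put $H=B_0^\top\hat B_0/K$ and $\varphi_n=K^{-1/2}+\sqrt{(L+\log K)/n}$. Assumption~\ref{as:dim} gives $\sqrt m\,\varphi_n\to0$.

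\begin{lemma}\label{lem:factor}
Under Assumptions~\ref{as:factor} and~\ref{as:dim}, the following hold w.p.a.1, uniformly over distributions:
\begin{itemize}
\item[(i)] $\|H\|_\op+\|H^{-1}\|_\op\le C$ and $\|\hat\bF-\bF(H\otimes I_L)\|_\op\le C\sqrt n\,\varphi_n$;
\item[(ii)] $\max_k|\hat b_k-H^{-1}b_k|_2\le C\varphi_n$, and hence $\bar b\le C$;
\item[(iii)] $\kappa\ge c$;
\item[(iv)] $\|\bF\gamma-\hat\bF\gamma'\|_n^2\le C(1/K+1/n)$ for $\gamma'=(H^{-1}\otimes I_L)\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Unfold $\bF$, $\hat\bF$, and $\bU$ in the same way as $\bX$, so that $\mathcal X=\mathcal FB_0^\top+\mathcal U$ and $\hat{\mathcal F}=\mathcal X\hat B_0/K$. Condition on a value of $\bF$ for which the eigenvalue bounds in Assumption~\ref{as:factor}~(ii) hold. Since $|\mathcal Fv|_2$ is the Frobenius norm of $\bF(v\otimes I_L)$, all singular values of $\mathcal F$ have order $\sqrt{nL}$. By (G3) and union bounds, w.p.a.1,
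\begin{gather*}
\|\bU\|_\op\le C\sqrt{nK}\varphi_n,\qquad \|\mathcal U\|_\op\le C\sqrt{nLK}\varphi_n,\qquad \max_{|I|\le2m}\|\bU_I\|_\op\le C\sqrt n,\\
\max_k|\mathcal U_k|_2\le C\sqrt{nL},\qquad \max_k|\mathcal F^\top\mathcal U_k|_2\le C\sqrt{nL\log K}\le CnL\varphi_n .
\end{gather*}

\noindent\emph{Proof of (i).} By Weyl's inequality, $\|\mathcal XM_{\hat B_0}\|_\op\le\|\mathcal U\|_\op$. Hence $\|\mathcal FB_0^\top M_{\hat B_0}\|_\op\le2\|\mathcal U\|_\op$ and $\|B_0^\top M_{\hat B_0}\|_\op\le C\sqrt K\varphi_n$. It follows that
\[
HH^\top=B_0^\top P_{\hat B_0}B_0/K=B_0^\top B_0/K+O(\varphi_n^2),
\]
which proves the first claim. The second follows from $\hat\bF-\bF(H\otimes I_L)=\bU\hat B/K$ and $\|\hat B\|_\op=\sqrt K$. In the same way, $\|\hat{\mathcal F}-\mathcal FH\|_\op\le C\sqrt{nL}\varphi_n$.

\medskip\noindent\emph{Proof of (ii).} The singular value decomposition gives $\hat{\mathcal F}^\top(\mathcal X-\hat{\mathcal F}\hat B_0^\top)=0$. Thus
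\[
\hat b_k-H^{-1}b_k=(\hat{\mathcal F}^\top\hat{\mathcal F})^{-1}\hat{\mathcal F}^\top\left\{\mathcal U_k-(\hat{\mathcal F}-\mathcal FH)H^{-1}b_k\right\}.
\]
The singular values of $\hat{\mathcal F}$ have order $\sqrt{nL}$, and $\hat{\mathcal F}^\top\mathcal U_k=H^\top\mathcal F^\top\mathcal U_k+(\hat{\mathcal F}-\mathcal FH)^\top\mathcal U_k$ has norm at most $CnL\varphi_n$. The claim follows.

\medskip\noindent\emph{Proof of (iii).} We have $\hat\bU_k-\bU_k=\bF(b_k\otimes I_L)-\hat\bF(\hat b_k\otimes I_L)$. By (i) and (ii), this matrix has norm at most $C\sqrt n\varphi_n$. Hence
\[
\max_{|I|\le2m}\|\bZ_I-(\bU_I,\bF(H\otimes I_L))\|_\op\le C\sqrt{nm}\,\varphi_n=o(\sqrt n),
\]
and it suffices to bound $\sigma_{\min}((\bU_I,\bF))$ from below. For a fixed unit vector $v$, the variable $|(\bU_I,\bF)v|_2$ has second moment at least $n/C_0$ and is a $\sqrt{C_0}$-Lipschitz function of a standard Gaussian vector. By (G1), it exceeds $\frac12\sqrt{n/C_0}$ with probability at least $1-e^{-cn}$. Apply this to every $I$ and every point of a net of the unit sphere with a small constant mesh. There are at most $e^{C(mL+m\log K)}=e^{o(n)}$ such pairs. The bound $\|(\bU_I,\bF)\|_\op\le C\sqrt n$ extends the inequality, with a smaller constant, to the whole sphere.

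\medskip\noindent\emph{Proof of (iv).} Let $\gamma_r\in\R^L$ be the blocks of $\gamma$ and let $w_r$ be the columns of $\hat B_0H^{-1}$, so that $|w_r|_2\le C\sqrt K$. Then
\[
\hat\bF\gamma'-\bF\gamma=\frac1K\bU\hat B\gamma'=\frac1K\sum_{r=1}^{K_f}\bU(I_K\otimes\gamma_r)w_r .
\]
By (G3), each $n\times K$ matrix $\bU(I_K\otimes\gamma_r)$ has norm at most $C(\sqrt n+\sqrt K)$ w.p.a.1, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\gamma'$ from Lemma~\ref{lem:factor}~(iv). By part (i), w.p.a.1,
\[
\|\hat\bF\hat\gamma-\bF\gamma\|_n\le C|\hat\gamma-\gamma'|_2+\|\hat\bF\gamma'-\bF\gamma\|_n .
\]
Now use Theorem~\ref{thm:oracle}, parts (ii)--(iv), and $m\le\psi_{s,m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first embed a sequence model in $\mathcal P$. Put $\theta(\vartheta)=\sum_k\vartheta_k\in\R^L$ and
\[
\Theta=\{\vartheta\in\mathcal D_{s,m}:\ |\vartheta|_2^2\vee|\theta(\vartheta)|_2^2\le2n\}.
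\]
From here on, $\bF$ has independent $N(0,1)$ entries. By (G3), it satisfies Assumption~\ref{as:factor}~(ii) with $C_0=4$ for large $n$.

\begin{lemma}\label{lem:embed}
For large $n$ and each $\vartheta\in\Theta$, there is $P_\vartheta\in\mathcal P$ with
\[
\gamma=-\frac{\theta(\vartheta)}{\sqrt{2n}\,\{1+|\vartheta|_2^2/(2n)\}} .
\]
Moreover, a randomized polynomial-time map, not depending on $\vartheta$, turns $Y\sim N(\vartheta,I_{KL})$ into a triple $(\by,\bX,\bF)$ whose law is within $o(1)$ of $P_\vartheta$ in total variation, uniformly over $\Theta$.
\end{lemma}
\begin{proof}
Let $\alpha=\vartheta/\sqrt{2n}$ and $B_0=\one_K$. Under $P_\vartheta$, the arrays $\by$, $\bF$, and $\mathbf G$ have independent $N(0,1)$ entries, $\bU=\by\alpha^\top+\mathbf G$, and $\bX=\bF B^\top+\bU$. The rows of $\bU$ are independent with covariance $I+\alpha\alpha^\top$, where $|\alpha|_2\le1$. Given $(\bU,\bF)$,
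\[
\by\sim N\left(\bU\delta,\ (1+|\alpha|_2^2)^{-1}I_n\right),\qquad \delta=\frac{\alpha}{1+|\alpha|_2^2}\in\mathcal D_{s,m}.
\]
Since $\bU\delta=\bX\delta-\bF\theta(\delta)$, the first claim holds with $\gamma=-\theta(\delta)$.

For the second, draw $(\by,\bF,\mathbf G)$ independently of $Y$ and put $w=\by/\sqrt{2n}$. We have $|w|_2\le1$ w.p.a.1. In that case set $\bU=wY^\top+(I_n-ww^\top)^{1/2}\mathbf G$, and otherwise set $\bU=\mathbf G$. Given $\by$ with $|w|_2\le1$, the matrix $\bU$ is Gaussian with mean $\by\alpha^\top$ and identity covariance, as it is under $P_\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound separately for each of the four terms in the rate.

Suppose that the nonzero members of a subset of $\Theta$ share the same norm. Apply $\hg$ to the simulated data of Lemma~\ref{lem:embed} and rescale $(\bF^\top\bF)^{-1}\bF^\top\hg$ by the common factor relating $\theta(\vartheta)$ to $\gamma$. This gives a randomized estimator $\hat\theta(Y)$ such that, on this subset and w.p.a.1,
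\begin{equation}\label{eq:transfer}
|\hat\theta-\theta(\vartheta)|_2^2\le32n\|\hg-\bF\gamma\|_n^2 .
\end{equation}
We also use a standard second moment bound; see \citet{cct}. If $Q$ is the mixture of $N(\mu\one_S,I_p)$ over uniform $q$-subsets $S\subset[p]$, and $S'$ is an independent copy of $S$, then
\begin{equation}\label{eq:chi}
1+\chi^2(Q,N(0,I_p))=\E e^{\mu^2|S\cap S'|}\le\exp\left\{q^2(e^{\mu^2}-1)/p\right\}.
\end{equation}

\noindent\emph{Step 1: the term $L/n$.} Let $\delta=0$ and $B_0=\one_K$, let $\bU$ and $\bE$ have independent $N(0,1)$ entries, and reveal $\bF$. Draw $\gamma\sim N(0,I_L/n)$, so that $|\gamma|_2\le4$ w.p.a.1. The posterior of $\bF\gamma$ is Gaussian with covariance $\bF(\bF^\top\bF+nI_L)^{-1}\bF^\top$, which has $L$ eigenvalues at least $1/5$ w.p.a.1. A Gaussian measure gives a ball of fixed radius the most mass when it is centered at the mean. Hence $n\|\hg-\bF\gamma\|_n^2\ge L/50$ with probability at least $\Pr(\chi_L^2\ge L/10)-o(1)\ge1/4-o(1)$.

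\medskip\noindent\emph{Step 2: the term $m^2\log(eK/m)/n$.} This step follows \citet{cct}. Put $\mu^2=\log(1+K/m^2)$, which is at least $c\log(eK/m)$ because $m\le K^a$. Compare $\vartheta=0$ with the prior that sets $\vartheta_{k,1}=\mu$ on a uniform $m$-subset of groups and all other entries to zero. These vectors lie in $\Theta$ by Assumption~\ref{as:dim}. By Equation~\eqref{eq:chi}, the two laws of $Y$ are within $\frac12\sqrt{e-1}<2/3$ in total variation. Under one of them, $|\hat\theta-\theta(\vartheta)|_2\ge m\mu/2$ with probability at least $1/6$. Now apply Equation~\eqref{eq:transfer}.

\medskip\noindent\emph{Step 3: the term $\Psi/n$.} By Steps 1 and 2, we may assume that $\Psi\ge(150L)\vee m^2$. Since $\log(1+\omega^2)\le\omega^2\wedge\omega$, we have $\Psi\le mL(1\wedge\omega^{-1/2})$. It follows that $L\ge m\ge150$ and $\omega\le m^2$. Define
\[
\omega_0=2\vee\lfloor\omega\rfloor,\qquad q=\left\lfloor\tfrac12\sqrt{m\log\omega_0}\right\rfloor,\qquad J=\left\lfloor\frac s{3q}\right\rfloor\wedge\left\lfloor\frac L2\right\rfloor .
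\]
Then $\sqrt m\le3q\le m$, so $J\ge1$ and $L/J\ge2\vee\omega\ge\omega_0$. Using $\log(1+\omega^2)\le4\log\omega_0$ and $\Psi\le mL$, we also obtain
\[
c\Psi\le\frac{sq}6\wedge\frac{Lq^2}4\le Jq^2\le mL .
\]
Choose $J$ disjoint blocks of $\omega_0$ indices in $[L]$. Independently for each block, draw a uniform index $l$ from the block and a uniform $q$-subset $S\subset[m]$, and set $\vartheta_{k,l}=1$ for $k\in S$. All other entries are zero. These vectors have $Jq\le s$ nonzero entries, a common norm, and $|\theta(\vartheta)|_2^2=Jq^2=o(n)$. Thus they lie in $\Theta$.

Fix a block and let $\hat l$ maximize $\hat\theta_l$ over it. Let $Q_l$ be the law of $Y$ given that $l$ was drawn, and let $Q_0$ be its law when the mean in this block is replaced by zero. Equation~\eqref{eq:chi} gives $1+\chi^2(Q_l,Q_0)\le e^{(e-1)q^2/m}\le\sqrt{\omega_0}$. Two applications of the Cauchy--Schwarz inequality yield
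\[
\frac1{\omega_0}\sum_lQ_l(\hat l=l)\le\frac1{\omega_0}\sum_l\left\{\sqrt{\omega_0}\,Q_0(\hat l=l)\right\}^{1/2}\le\omega_0^{-1/4}<0.85 .
\]
The expected fraction of blocks where $\hat l$ is wrong therefore exceeds $0.15$. So this fraction is at least $0.1$ with probability at least $0.05$. Each such block adds at least $q^2/2$ to $|\hat\theta-\theta(\vartheta)|_2^2$. Hence this error is at least $Jq^2/20\ge c\Psi$ with probability at least $0.05$, and Equation~\eqref{eq:transfer} applies.

\medskip\noindent\emph{Step 4: the term $m/K$.} Let $d\in\R^K$ have $m$ entries equal to $1/(10\sqrt{mK})$ and zeros elsewhere. Put
\[
\tau=\one^\top d=\frac{\sqrt{m/K}}{10},\qquad b'=\one-\frac d{1-\tau},\qquad \Sigma'=I_K+\one\one^\top-b'b'^\top .
\]
Then $\|\Sigma'-I_K\|_\op\le2/9+1/81$. We define two Gaussian models with independent observations. For one observation, let $x_l\in\R^K$ collect the covariates with dictionary index $l$. The variables $f_l\sim N(0,1)$, $u_l$, and $\varepsilon$ are centered and mutually independent, and
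\begin{align*}
P_0:\quad&x_l=\one f_l+u_l,&&\mathrm{Var}(u_l)=I_K,&&y=f_1+\varepsilon,\\
P_1:\quad&x_l=b'f_l+u_l,&&\mathrm{Var}(u_l)=\Sigma',&&y=d^\top x_1+(1-\tau)f_1+\varepsilon .
\end{align*}
The variance of $\varepsilon$ is $1/2$ under $P_0$ and $1/2+|d|_2^2$ under $P_1$. Both models belong to $\mathcal P$. In both, $\mathrm{Var}(x_l)=I_K+\one\one^\top$, $\mathrm{Cov}(x_1,y)=\one$, $\mathrm{Var}(y)=3/2$, and all other covariances of observables vanish. The data therefore have the same law.

Let $\mu_j=\E_{P_j}[\bF\gamma\mid\by,\bX]$. The covariance of $y$ with the factor component, and hence with its conditional mean, is $1$ under $P_0$ and $1-\tau-|d|_2^2$ under $P_1$. So the entries of $\mu_0-\mu_1$ are i.i.d.\ centered Gaussian with variance at least $2\tau^2/3$, and $\|\mu_0-\mu_1\|_n\ge\tau/2$ w.p.a.1. For some $j$, we then have $\|\hg-\mu_j\|_n\ge\tau/4$ with probability at least $1/2-o(1)$. Given the data, $\bF\gamma-\mu_j$ is symmetric under $P_j$, so $\|\hg-\bF\gamma\|_n\ge\|\hg-\mu_j\|_n$ with conditional probability at least $1/2$. Thus $\|\hg-\bF\gamma\|_n^2\ge m/(1600K)$ with probability at least $1/4-o(1)$.
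\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgl}}
Let $\bF$, $\bU$, and $\bE$ have independent $N(0,1)$ entries. Take $B_0=\one_K$, $\gamma=0$, and $\delta=\one_S/\sqrt s$ with $S=[m]\times[\bar s]$. Write $r=r_n$, $\tilde\bX=M_{\check\bF}\bX$, $\xi=\tilde\bX^\top\bE/n$, and $\|v\|_\star=|v|_2+\|v\|_{2,1}/\sqrt m$.

\begin{lemma}\label{lem:iso}
Uniformly over $v\in\R^{KL}$,
\[
\|\tilde\bX v-\bU v\|_n=o_P(1)\|v\|_\star\qquad\text{and}\qquad\|\tilde\bX v\|_n^2=|v|_2^2+o_P(1)\|v\|_\star^2 .
\]
\end{lemma}
\begin{proof}
As in \citet{bbgs}, Lemma A.1, sort the groups of $v$ by decreasing norm and take them $m$ at a time. The Euclidean norm of each piece after the first is at most $m^{-1/2}$ times the $\ell_{2,1}$ norm of the preceding piece. So the Euclidean norms of the pieces sum to at most $\|v\|_\star$. By (G3) and a union bound, $n^{-1}(\bU_I,\bF)^\top(\bU_I,\bF)$ is within $o_P(1)$ of the identity in operator norm, uniformly over $|I|\le2m$. Expanding over the pieces gives
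\[
\|\bU v\|_n^2=|v|_2^2+o_P(1)\|v\|_\star^2,\qquad \|P_\bF\bU v\|_n=o_P(1)\|v\|_\star .
\]
Next, $\|M_{\check\bF}\bF B^\top\|_\op\le2\|\bU\|_\op$ by Weyl's inequality, and $B^\top B=KI_L$. Hence $\|M_{\check\bF}\bF\|_\op=O_P(\sqrt n\varphi_n)$. The two projections have equal rank, so $\|P_{\check\bF}-P_\bF\|_\op=\|M_{\check\bF}P_\bF\|_\op=O_P(\varphi_n)$. Both claims now follow from $\sqrt m\varphi_n\to0$ and
\[
\tilde\bX v-\bU v=M_{\check\bF}\bF B^\top v-P_{\check\bF}\bU v,\qquad |B^\top v|_2\le\|v\|_{2,1}\le\sqrt m\|v\|_\star .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:score}
With probability at least $0.63-o(1)$, for all $v\in\R^{KL}$,
\[
|\xi^\top v|\le\frac r5|v|_2+\frac{\lambda_1}2|v_{S^c}|_1+\frac{\lambda_2}2\sum_{k>m}|v_k|_2 .
\]
\end{lemma}
\begin{proof}
Put $\bar\xi=\soft(\xi,\lambda_1/2)$. By the Cauchy--Schwarz inequality, the claim holds with $r/5$ replaced by $\zeta$, where
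\[
\zeta^2=|\xi_S|_2^2+\sum_{k\le m}|\bar\xi_k|_2^2+\sum_{k>m}\left(|\bar\xi_k|_2-\lambda_2/2\right)_+^2 .
\]
Condition on $\bX$. By Lemma~\ref{lem:iso}, w.p.a.1 every $\sqrt n\,\xi_k$ is centered Gaussian with covariance at most $1.05I_L$. If $\Pr(W>u)\le e^{-u^2/4}$ for all $u>0$, then integration gives $\E(W-\tau)_+^2\le4e^{-\tau^2/4}$ for $\tau\ge0$. This applies to $W=\sqrt n|\xi_{k,l}|$. Since $n\lambda_1^2/4\ge8\log(5eL/\bar s)$,
\[
n\E|\bar\xi_k|_2^2\le4L\left(\frac{\bar s}{5eL}\right)^2\le\frac{\bar s}{46}.
\]
Put $\tau=\sqrt n\lambda_2/2$, so that $\tau^2\ge8\log(eK/m)+8\bar s\log(5e)$ and $\sqrt n\,\E|\bar\xi_k|_2\le\tau/4$. By (G1), the same tail bound holds for $W=\sqrt n(|\bar\xi_k|_2-\E|\bar\xi_k|_2)$. Therefore,
\[
n\E\left(|\bar\xi_k|_2-\lambda_2/2\right)_+^2\le4e^{-9\tau^2/64}\le\frac{4m}{5e^2K}\le\frac m{9K}.
\]
Altogether, $n\E\zeta^2\le1.05s+s/46+m/9\le1.2s$, while $nr^2\ge83s$. Markov's inequality gives $\Pr(\zeta>r/5\mid\bX)\le30/83<0.37$.
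\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgl}]
Work on the event of Lemma~\ref{lem:score}, intersected with an event of probability $1-o(1)$ on which the $o_P(1)$ terms are $o(1)$. Let $\Omega(d)=\lambda_1|d|_1+\lambda_2\|d\|_{2,1}$, so that $\Omega(\delta)=2r$. After profiling out the factor coefficients, $\Delta=\check\delta-\delta$ minimizes
\[
\Phi(v)=\tfrac12\|\tilde\bX v\|_n^2-\xi^\top v+\Omega(\delta+v)-\Omega(\delta).
\]
Since $1.8r<1$ for large $n$, the two lemmas give
\[
\Phi(\Delta)\le\Phi(-1.8r\delta)\le(1.62+0.36-3.6+o(1))r^2=-(1.62-o(1))r^2 .
\]
By convexity, $\Omega(\delta+\Delta)-\Omega(\delta)\ge2r\delta^\top\Delta+\lambda_1|\Delta_{S^c}|_1+\lambda_2\sum_{k>m}|\Delta_k|_2$. Hence
\begin{equation}\label{eq:basic}
\tfrac12\|\tilde\bX\Delta\|_n^2+2r\delta^\top\Delta-\frac r5|\Delta|_2+\frac{\lambda_1}2|\Delta_{S^c}|_1+\frac{\lambda_2}2\sum_{k>m}|\Delta_k|_2\le-(1.62-o(1))r^2 .
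\end{equation}
As $|\delta|_2=1$, this implies $\sum_{k>m}|\Delta_k|_2\le4.4\sqrt m|\Delta|_2$, so $\|\Delta\|_\star\le7|\Delta|_2$. Lemma~\ref{lem:iso} then gives $\|\tilde\bX\Delta\|_n^2=(1+o(1))|\Delta|_2^2$, and Equation~\eqref{eq:basic} gives $|\Delta|_2\le5r$. Moreover,
\[
\tfrac12\|\tilde\bX\Delta\|_n^2+1.5r\delta^\top\Delta-\frac r5|\Delta|_2\ge\frac{1-o(1)}2|\Delta|_2^2-1.7r|\Delta|_2\ge-(1.445+o(1))r^2 .
\]
Subtracting this from Equation~\eqref{eq:basic} yields $\delta^\top\Delta+|\Delta_{S^c}|_1/\sqrt s\le-r/3$ for large $n$. Consequently,
\[
\sum_{l\le\bar s}(B^\top\Delta)_l\le\sqrt s\,\delta^\top\Delta+|\Delta_{S^c}|_1\le-\frac{\sqrt s\,r}3,\qquad\text{so}\qquad|B^\top\Delta|_2\ge\frac{\sqrt m\,r}3 .
\]
Finally,
\[
\check\bF\check\gamma=P_{\check\bF}(\bE-\bX\Delta)=-\bF B^\top\Delta+(\tilde\bX\Delta-\bU\Delta)+P_{\check\bF}\bE .
\]
In the norm $\|\cdot\|_n$, the first term is at least $(1-o(1))\sqrt m\,r/3$, the second is $o(r)$, and the third is $O_P(\sqrt{L/n})=o_P(\sqrt m\,r)$. This proves the theorem.
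\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}
\begin{proof}
We turn the bits into Gaussian variables, using the idea of \citet{mw} and \citet{bbh}. Let $\mu=1/(3\sqrt{\log s})$, let $p_0$ be the standard normal density, and put
\[
\chi(z)=\left(e^{\mu z-\mu^2/2}-1\right)\one\{|z-\mu/2|\le(\log2)/\mu\},\qquad p_\pm=p_0(1\pm\chi).
\]
We have $|\chi|\le1$, and $\int p_0\chi=0$ by reflection about $\mu/2$. So $p_+$ and $p_-$ are densities with average $p_0$. Each can be sampled by rejection from $p_0$ with acceptance probability $1/2$. Allowing $O(\log(KL))$ attempts per entry adds only $o(1)$ to the error probability.

Form $Y$ by replacing each one with a draw from $p_+$ and each zero with a draw from $p_-$. A fair bit becomes exactly $N(0,1)$. The density $p_+$ agrees with that of $N(\mu,1)$ on the interval in the definition of $\chi$. Their total variation distance is therefore at most
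\[
\Pr\left(|N(0,1)|>(\log2)/\mu-\mu/2\right)\le s^{-2}
\]
for large $s$. Thus $Y\sim N(0,I)$ under the null. Given a planted submatrix $S$, the law of $Y$ is within $1/s$ of $N(\vartheta,I)$ with $\vartheta=\mu\one_S$. Here $|\vartheta|_2^2\le|\theta(\vartheta)|_2^2=\mu^2ms\le n$, so $\vartheta\in\Theta$.

Apply the map of Lemma~\ref{lem:embed} to $Y$, compute $\hg$, and reject when $\|\hg\|_n\ge\tau$, where $\tau^2=ms/(1200\,n\log s)$. Under the null, $\gamma=0$. Under the alternative, w.p.a.1,
\[
\|\bF\gamma\|_n^2\ge\frac{|\gamma|_2^2}4\ge\frac{\mu^2ms}{32n}>4\tau^2 .
\]
By Equation~\eqref{eq:toogood}, both error probabilities tend to zero.
\end{proof}

\end{document}
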